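# Lower Bounds on the Number of Quasi-Convex Criteria Needed to Decide Pareto Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrgott and Nickel showed that, for upper semi-continuous strictly quasi-convex objectives in two variables, Pareto optimality is decided by subproblems with three criteria. They asked whether, for quasi-convex objectives in $n$ variables, every Pareto solution is at least a Pareto solution of some subproblem with at most $n+1$ criteria. We show that for $n\ge2$ the answer is negative, whatever bound depending on $n$ replaces $n+1$. We also characterize the families of subproblems for which a point can be Pareto optimal. If at most $k\ge 1$ of the quasi-convex objectives fail to be strictly quasi-convex, exactly $\max\{2n,kn+1\}$ criteria are needed in the worst case. For location problems whose objectives are continuous nondecreasing functions of distances in a fixed norm, the number needed is bounded if and only if the norm is polyhedral. It is exactly $N+1$ for a planar norm whose unit ball has $N$ sides, and exactly $2^n+1$ for the rectilinear norm.

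**Keywords.** Multicriteria optimization, Pareto optimality, quasi-convex functions, number of objectives, location theory.

## 1 Introduction

A multicriteria problem may have many more objectives than variables. The standard example is a large group that has to agree on one location in the plane. One would then like to recognize Pareto solutions from subproblems that contain only a few of the objectives.

For weak Pareto solutions this is well understood. Ward in [1], for convex objectives, and Malivert and Boissard in [2], for upper semi-continuous strictly quasi-convex ones, proved that in $n$ variables they are the Pareto solutions of the subproblems with at most $n+1$ criteria. Popovici studied such decompositions in [3] under the name of Pareto reducibility. For quasi-convex objectives, the weak Pareto set is the union of the *weak* Pareto sets of these subproblems, see [4] and the later work of Plastria in [5].

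Pareto optimality itself was treated by Ehrgott and Nickel in [4]. They proved that three criteria at a time suffice for upper semi-continuous strictly quasi-convex objectives in the plane. A reduction to $n+1$ criteria for quasi-convex objectives had been announced in the abstract of their earlier note [6]. In [4], however, an example with three criteria in one variable shows that their theorem does not carry over unchanged. That paper ends with the question whether the inclusion

$$\mathcal X_{Par}\subset\bigcup_{|\mathcal J|\le n+1}\mathcal X_{Par}(\mathcal J)\tag{1}$$

holds for quasi-convex objectives, where $\mathcal X_{Par}(\mathcal J)$ is the Pareto set for the criteria in $\mathcal J$. We know of no published answer, and of no result that rules out a larger bound depending on $n$.

We answer this question and determine how many criteria quasi-convex problems require. What separates quasi-convex from strictly quasi-convex objectives is that they may have plateaus above their minimum. These arise whenever a decision maker is indifferent within a range of distances, or costs are charged by zones.

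Section 2 fixes the notation. In Section 3 we disprove (1) and characterize the families of subproblems for which a point can be Pareto optimal (Theorem 3.1). In Section 4 we find the exact number of criteria needed when only $k\ge1$ objectives may fail to be strictly quasi-convex (Theorem 4.1). In Section 5 we show that for location problems the number is governed by the facets of the unit ball (Theorem 5.2). The example in Section 6 shows that rounding Euclidean distances already violates (1) on a set of positive area. Section 7 contains conclusions.

## 2 Pareto Optimality and Subproblems

We consider the problem

$$\min_{x\in\mathcal X}\ (f^1(x),\dots,f^Q(x)),\tag{MOP}$$

where $\mathcal X\subset\mathbb R^n$ is convex and all $f^q:\mathbb R^n\to\mathbb R$ are quasi-convex, that is,

$$f^q(\lambda x+(1-\lambda)y)\le\max\{f^q(x),f^q(y)\}\qquad(0<\lambda<1).$$

As in [4], $f^q$ is *strictly quasi-convex* if in addition this inequality is strict whenever $f^q(x)\ne f^q(y)$. Convex functions have this property. Unless stated otherwise, $n\ge2$.

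A *subproblem* is a nonempty subset $\mathcal J$ of $\mathcal Q=\{1,\dots,Q\}$. For a given point $x^*\in\mathcal X$ we use the convex sets

$$L^q_\le=\{x\in\mathcal X:f^q(x)\le f^q(x^*)\},\qquad L^q_<=\{x\in\mathcal X:f^q(x)<f^q(x^*)\},\qquad L(\mathcal J)=\mathcal X\cap\bigcap_{j\in\mathcal J}L^j_\le .$$

In these terms the usual definitions read as follows. For the subproblem $\mathcal J$, the point $x^*$ is

- *strictly Pareto optimal* if $L(\mathcal J)=\{x^*\}$,
- *Pareto optimal* if $L^q_<\cap L(\mathcal J)=\emptyset$ for all $q\in\mathcal J$,
- *weakly Pareto optimal* if $\bigcap_{q\in\mathcal J}L^q_<=\emptyset$.

We write $\mathcal X_{Par}=\mathcal X_{Par}(\mathcal Q)$. The *Pareto family* of $x^*$ is the family of all subproblems for which $x^*$ is Pareto optimal. If $\mathcal Q$ is its only member, we call $x^*$ an *irreducible* Pareto solution.

For $x^*\in\mathcal X_{Par}$, the *number of criteria needed*, $\nu(x^*)$, is the least $h$ for which one of the following holds:

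1. $x^*$ is strictly Pareto optimal for a subproblem with at most $h$ criteria.
2. $\mathcal Q$ is a union of members of the Pareto family of $x^*$, each with at most $h$ criteria.

Either condition implies Pareto optimality for (MOP). Theorem 4.3 of [4] states that $\nu(x^*)\le3$ if $n=2$ and the objectives are upper semi-continuous and strictly quasi-convex. An irreducible solution has $\nu(x^*)=Q$.

We say that criterion $q$ *needs* criterion $j$ if $L^q_<\cap L(\mathcal Q\setminus\{j\})\neq\emptyset$. In that case every member of the Pareto family that contains $q$ also contains $j$.

We use two classical results, see [7].

**Theorem 2.1 (Helly)** *If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

**Theorem 2.2 (Steinitz)** *If finitely many half-spaces $\{y:\langle u,y\rangle\le0\}$ in $\mathbb R^d$ intersect in $\{0\}$, then some $2d$ or fewer of them do.*

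## 3 Quasi-Convex Objectives

For $n=1$ inclusion (1) is true. The sets $L^q_\le$ are intervals containing $x^*$, so at most two of them already intersect in $L(\mathcal Q)$. For $n\ge2$ the proper subproblems can miss nearly all of the Pareto set.

**Example 3.1** Let $\mathcal X$ be the Euclidean unit ball, and let $p_1,\dots,p_Q$ be distinct unit vectors, $Q\ge2$, with indices taken modulo $Q$. Put $\ell_q(x)=2-(1-\langle p_q,x\rangle)/\varepsilon$. We choose $\varepsilon>0$ so small that the half-spaces $\{\ell_q>0\}$ cut pairwise disjoint caps from the ball of radius $1+2\varepsilon$. With $t_+=\max\{t,0\}$, let

$$f^q(x)=\max\Big\{\min\{1,\ell_{q-1}(x)_+\}-(\ell_q(x)-1)_+\,,\ \frac{|x|-1}{\varepsilon}-1\Big\}.$$

The set $\{f^q\le t\}$ is the intersection of $\{|x|\le1+\varepsilon(1+t)\}$ with $\{\ell_q\ge1-t\}$ if $t<0$, with $\{\ell_{q-1}\le t\}$ if $0\le t<1$, and with $\mathbb R^n$ if $t\ge1$. So the continuous function $f^q$ is quasi-convex.

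On the part $K$ of $\mathcal X$ outside the caps, the outcome vector is $0$. Within $\mathcal X$, on cap $q$ it is $\ell_q(x)e_{q+1}$ where $\ell_q(x)\le1$, and $e_{q+1}-(\ell_q(x)-1)e_q$ where $\ell_q(x)>1$. The unique minimizer of $f^q$ on $\mathcal X$ is $p_q$.

Let $\mathcal J\ne\mathcal Q$ be a subproblem, and choose $j\in\mathcal J$ with $j+1\notin\mathcal J$. Then $p_j$ dominates every point whose values on $\mathcal J$ are nonnegative. A point $x\neq p_q$ with $f^q(x)<0$, $q\in\mathcal J$, is dominated by $p_q$. In the full problem, on the other hand, every outcome with a negative entry also has a positive one. Hence

$$\mathcal X_{Par}(\mathcal J)=\{p_q:q\in\mathcal J\}\quad(\mathcal J\neq\mathcal Q),\qquad\mathcal X_{Par}=K\cup\{p_1,\dots,p_Q\}.$$

All proper subproblems together yield $Q$ points, while the ball of radius $1-2\varepsilon$ consists of irreducible Pareto solutions. Thus (1) is false, and it stays false if $n+1$ is replaced by any number less than $Q$.

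We now determine all Pareto families. The first lemma shows that the condition belonging to one criterion is an intersection condition in dimension $n-1$. The second shows that these $Q$ conditions can be prescribed independently. Both use the standard device of replacing a convex set by the hull of finitely many witness points. For intersection patterns of convex sets in general, see [8].

**Lemma 3.1** *For every $x^*\in\mathcal X$ there are convex, possibly empty, sets $A_{qj}\subset\mathbb R^{n-1}$ $(q,j\in\mathcal Q)$ such that, whenever $q\in\mathcal J\subset\mathcal Q$,*

$$L^q_<\cap L(\mathcal J)=\emptyset\iff\bigcap_{j\in\mathcal J}A_{qj}=\emptyset.\tag{2}$$

Proof.

Let $x^*=0$ and fix $q$. Choose a point in each nonempty set $L^q_<\cap L(\mathcal J)$, and let $W\subset L^q_<$ be the convex hull of these points. If $W$ is empty, let all $A_{qj}$ be empty. Otherwise $W$ is a polytope avoiding $0$, so some linear function $\ell$ is positive on $W$. Let $A_{qj}$ be the image of $W\cap L^j_\le$ under $y\mapsto y/\ell(y)$. It is a convex subset of the hyperplane $\{\ell=1\}$.

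If $L^q_<\cap L(\mathcal J)$ is nonempty, the image of the chosen point lies in all $A_{qj}$, $j\in\mathcal J$. Conversely, a common point of these sets gives points $y_j\in W\cap L^j_\le$, $j\in\mathcal J$, on one ray from $0$. Every $L^j_\le$ is convex and contains $0$. So the $y_j$ nearest to $0$ lies in $W\cap L(\mathcal J)$. □

**Lemma 3.2** *Let $A_{qj}\subset\mathbb R^{n-1}$ $(q,j\in\mathcal Q)$ be arbitrary convex sets. There are continuous piecewise linear quasi-convex objectives on $\mathcal X=\mathbb R^n$ with the following properties at every $x^*$ in a neighbourhood of $0$:*

1. *Equivalence (2) holds whenever $q\in\mathcal J\subset\mathcal Q$.*
2. *The sets $L^q_<$ are pairwise disjoint, and $x^*$ is not strictly Pareto optimal for any subproblem.*

*Moreover, $f^q$ is convex if $A_{qq}=\emptyset$.*

Proof.

For each $q$, choose a point in every nonempty intersection $\bigcap_{j\in\mathcal J}A_{qj}$ with $q\in\mathcal J$. Replace $A_{qj}$ by the convex hull of those points chosen for $q$ that it contains. This does not affect the right-hand side of (2). The sets are now polytopes or empty, and $A_{qj}\subset A_{qq}$.

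Take an $n$-polytope $P$ with $0$ in its interior and with pairwise disjoint facets $F_1,\dots,F_Q$, for instance the product of a polygon with many sides and a cube. Applying an affine injection for each $q$, we may assume $A_{qj}\subset F_q$ for all $j$. Let

$$C_j=\operatorname{conv}\Big(\{0\}\cup\bigcup_{q}A_{qj}\Big).$$

A convex combination of points of $P$ lies in $F_q$ only if all points with positive weight do. Hence $C_j\cap F_q=A_{qj}$, and

$$A_{qq}\cap\bigcap_{j\in\mathcal J}C_j=\bigcap_{j\in\mathcal J}A_{qj}\qquad(q\in\mathcal J).\tag{3}$$

Let $\rho$ denote distance in the maximum norm, with $\rho(x,\emptyset)=\infty$. By compactness we can choose $\varepsilon>0$ so that, whenever the sets on the left of (3) have no common point, neither have their closed $\varepsilon$-neighbourhoods. We also require that $\{0\},F_1,\dots,F_Q$ have mutual distances greater than $2\varepsilon$. Define

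$$f^j(x)=\max\{0,\rho(x,C_j)-\varepsilon\}+\min\{0,\rho(x,A_{jj})-\varepsilon\}.$$

Since $A_{jj}\subset C_j$, at most one of the two terms is nonzero. Thus $\{f^j\le t\}$ equals $\{\rho(\cdot,C_j)\le\varepsilon+t\}$ for $t\ge0$ and $\{\rho(\cdot,A_{jj})\le\varepsilon+t\}$ for $t<0$. These sets are convex. If $A_{jj}=\emptyset$, only the convex first term remains.

If $\rho(x^*,0)<\varepsilon$, then all $f^j(x^*)$ vanish. So $L^j_\le$ is the closed $\varepsilon$-neighbourhood of $C_j$, and $L^j_<$ is the open $\varepsilon$-neighbourhood of $A_{jj}$. Property 1 follows from (3). Property 2 holds by the choice of $\varepsilon$ and because $L(\mathcal Q)$ contains a neighbourhood of $0$. □

The two lemmas give the characterization.

**Theorem 3.1** *Let $n\ge2$. For a family $\mathcal F$ of nonempty subsets of $\mathcal Q$ the following are equivalent:*

1. *$\mathcal F$ is the Pareto family of a point in a quasi-convex (MOP) with $n$ variables.*
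2. *$\mathcal F$ is the Pareto family of every point of a nonempty open set in an unconstrained (MOP) with $n$ variables and continuous piecewise linear quasi-convex objectives.*
3. *There are convex sets $A_{qj}\subset\mathbb R^{n-1}$ such that*
$$\mathcal F=\Big\{\mathcal J\neq\emptyset:\ \bigcap_{j\in\mathcal J}A_{qj}=\emptyset\ \text{ for all }q\in\mathcal J\Big\}.$$

One choice of the sets will be used twice. Let $\Delta$ be an $(n-1)$-simplex in $\mathbb R^{n-1}$. To *assign* an $n$-element set $\mathcal I\subset\mathcal Q\setminus\{q\}$ to $q$ means to take the $n$ facets of $\Delta$ as the sets $A_{qj}$, $j\in\mathcal I$, and $A_{qj}=\Delta$ for $j\notin\mathcal I$. Then $\bigcap_{j\in\mathcal J}A_{qj}$ is empty if and only if $\mathcal I\subset\mathcal J$.

The algorithm of [4] examines $O(Q^3)$ subproblems. For quasi-convex objectives, subproblems can be replaced by *intersection tests*. Such a test selects at most $n+1$ criteria and one of the sets $L^q_\le$, $L^q_<$ for each of them. It reports only whether the selected sets have a common point. The cubic order in the plane is then unavoidable.

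**Corollary 3.1** *Let $Q\ge n+1\ge3$. To decide Pareto optimality of a given point in a quasi-convex (MOP), a deterministic adaptive algorithm using only intersection tests needs $Q\binom{Q-1}{n}$ tests in the worst case, and this number suffices.*

Proof.

Call a test *essential* if it concerns $L^q_<\cap L(\mathcal I)$ with $|\mathcal I|=n$ and $q\notin\mathcal I$. There are $Q\binom{Q-1}n$ of them. All $L^j_\le$ contain $x^*$. By Theorem 2.1, $x^*$ is therefore Pareto optimal if and only if for every $q$ some essential test reports "empty".

For the lower bound, answer "empty" to all tests involving two or more strict level sets, and to the last untried essential test of each $q$. Answer "nonempty" otherwise. Suppose the algorithm stops while an essential test of $q_0$ is untried. Assign to each $q$ a set whose test is untried or was answered "empty". Lemma 3.2 gives a problem that agrees with all answers and has $x^*\in\mathcal X_{Par}$. Taking $A_{q_0j}=\Delta$ for all $j$ instead gives a problem that agrees with all answers and has $x^*\notin\mathcal X_{Par}$. □

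## 4 Few Objectives That Are Not Strictly Quasi-Convex

In Example 3.1 every objective has a plateau. We now allow at most $k$ objectives that are not strictly quasi-convex. The first lemma belongs to the known Helly-type results on the dimension of an intersection, see [9]. We prove the form that we need.

**Lemma 4.1** *Let finitely many convex sets $C_j\subset\mathbb R^n$ have a nonempty intersection $S$ of dimension $d$. Then some $2(n-d)$ or fewer of them have their intersection contained in $\operatorname{aff}S$.*

Proof.

For $d=n$ the empty subfamily will do. Otherwise let $0\in\operatorname{ri}S$ and $V=\operatorname{aff}S$. The convex cones generated by the $C_j$ all contain $V$ and intersect in $V$. So their images $K_j$ in $\mathbb R^n/V$ intersect in $\{0\}$. It suffices to find at most $2(n-d)$ of the $K_j$ that intersect in $\{0\}$.

Suppose that every such subfamily has a nonzero common vector, and choose one for each. Replace $K_j$ by the cone generated by the chosen vectors that it contains. The new cones are polyhedral and intersect in $\{0\}$. By Theorem 2.2, at most $2(n-d)$ of their defining half-spaces intersect in $\{0\}$. But the cones to which these half-spaces belong share a chosen vector, a contradiction. □

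**Lemma 4.2** *Let at most $k$ objectives fail to be strictly quasi-convex, let $x^*\in\mathcal X_{Par}$, and let $d=\dim L(\mathcal Q)$. If $d=0$, then $\nu(x^*)\le2n$. If $d\geq1$, then $\nu(x^*)\le2(n-d)+kd+1$.*

Proof.

Put $S=L(\mathcal Q)$ and $V=\operatorname{aff}S$. Lemma 4.1 gives $\mathcal J_0$ with $|\mathcal J_0|\le2(n-d)$ and $L(\mathcal J_0)\subset V$. If $d=0$, then $x^*$ is strictly Pareto optimal for $\mathcal J_0$. Assume $d\ge1$.

If $f^q$ is strictly quasi-convex, then $L^q_<\cap V=\emptyset$. Indeed, let $z$ be a point of this set and $y\in\operatorname{ri}S$. Since $x^*$ is Pareto optimal, $f^q(y)=f^q(x^*)>f^q(z)$. So the open segment between $y$ and $z$ lies in $L^q_<$. Its points near $y$ lie in $S$, which is impossible.

For each of the other objectives $f^q$, apply Theorem 2.1 in $V$ to $L^q_<\cap V$ and the sets $L^j_\le\cap V$. The latter all contain $x^*$. We obtain $\mathcal J_q$ with $|\mathcal J_q|\le d$ and $L^q_<\cap V\cap L(\mathcal J_q)=\emptyset$.

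The union $\mathcal J^*$ of $\mathcal J_0$ and these sets has at most $2(n-d)+kd$ elements, and $L(\mathcal J^*)$ misses every $L^q_<$. Hence $x^*$ is Pareto optimal for all subproblems $\mathcal J^*\cup\{q\}$, and these cover $\mathcal Q$. □

**Theorem 4.1** *Let $n\ge2$ and $k\ge1$. Consider all quasi-convex problems in $n$ variables in which at most $k$ objectives are not strictly quasi-convex. The largest value of $\nu(x^*)$ over their Pareto solutions is*

$$\max\{2n,\ kn+1\}.$$

*It is attained with continuous piecewise linear objectives, all but at most $k$ of which are convex.*

Proof.

For $1\le d\le n$, the quantity $2(n-d)+kd+1$ is at most $2n$ if $k=1$, and at most $kn+1$ if $k\ge2$. So Lemma 4.2 gives the upper bound.

To attain $kn+1$, identify $\mathcal Q$ with a rooted tree that has $k$ inner nodes with $n$ children each. Then $Q=kn+1$. Assign to each inner node the set of its children, and put $A_{qj}=\emptyset$ for every leaf $q$. Lemma 3.2 gives objectives that are convex for the leaves. The point $0$ is Pareto optimal and is not strictly Pareto optimal for any subproblem. The only member of its Pareto family that contains the root is $\mathcal Q$. So $\nu(0)=kn+1$.

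To attain $2n$ we add one objective to the kind of configuration used in [4] for strict Pareto optimality. On $\mathbb R^n$ take the $2n$ objectives $\pm x_i$ and $f^0(x)=\min\{0,1-\sum_i x_i\}$. The point $0$ is strictly Pareto optimal precisely for the subproblems that contain all $2n$ linear objectives. The point $2e_i$ shows that $f^0$ needs $x_i$, and the point $-e_i$ shows that $x_i$ needs $-x_i$. So a member of the Pareto family containing $f^0$ has $2n+1$ criteria, and $\nu(0)=2n$. □

In the plane, a single objective with a plateau thus raises the number from three to four, and $k\ge2$ of them raise it to $2k+1$.

## 5 Location Objectives

The level sets constructed so far were tailored to their purpose. In location theory they are balls. Fix a norm $\|\cdot\|$ on $\mathcal X=\mathbb R^n$ with unit ball $B$. A *location problem* has objectives

$$f^q(x)=\varphi_q(\|x-a_q\|),$$

where $a_q\in\mathbb R^n$ and $\varphi_q$ is continuous and nondecreasing. Let $\nu(B)$ be the supremum of $\nu(x^*)$ over all Pareto solutions of all such problems.

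**Lemma 5.1** *If $B$ is a polytope with $N$ facets, then $\nu(B)\le N+1$.*

Proof.

Each $L^q_\le$ is a closed ball or $\mathbb R^n$. So it is described by one upper bound, possibly infinite, on each of the $N$ facet functionals of $B$. For each functional choose a criterion with the smallest bound. The chosen set $\mathcal J^*$ satisfies $L(\mathcal J^*)=L(\mathcal Q)$. A Pareto solution is therefore Pareto optimal for every $\mathcal J^*\cup\{q\}$. □

For the lower bounds we place the points $a_q$ far away, so that distances approach directional derivatives of the norm.

**Lemma 5.2** *For $q\in\mathcal Q$ let $\|x_q\|=1$, let $d_q(y)$ be the derivative of the norm at $x_q$ in direction $y$, and let $c_q<0<b_q$. Assume that*

$$d_j(y)\le b_j\ \text{ for all }j\quad\Longrightarrow\quad d_q(y)\ge c_q\ \text{ for all }q.\tag{4}$$

*Then there is a location problem in which $0$ is Pareto optimal, minimizes no objective, and is not strictly Pareto optimal for any subproblem. Moreover, $q$ needs $j$ whenever some point $y$ satisfies*

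$$d_q(y)<c_q\quad\text{and}\quad d_i(y)<b_i\ \text{ for all }i\ne j.\tag{5}$$

Proof.

For $R>\max_q|c_q|$ put $a_q=-Rx_q$ and

$$\varphi_q(t)=\min\{0,t-R-c_q\}+\max\{0,t-R-b_q\}.$$

Write $d^R_q(y)=\|y-a_q\|-R$. At $x^*=0$ we have $L^q_\le=\{d_q^R\le b_q\}$ and $L^q_<=\{d^R_q<c_q\}$. The first set is a neighbourhood of $0$, and the second contains $a_q$.

Now $d^R_q(y)=R(\|x_q+y/R\|-\|x_q\|)$ is a difference quotient of a convex function. So $d^R_q\ge d_q$, and $d^R_q\to d_q$ pointwise as $R\to\infty$. The inequality and (4) show that $0$ is Pareto optimal. For each pair $(q,j)$ for which (5) is solvable, fix a solution. For large $R$ it lies in $L^q_<\cap L(\mathcal Q\setminus\{j\})$. □

We call a solution of (5) a *witness* for $(q,j)$. The next lemma provides a chain of witnesses for linear functions $d_q$.

**Lemma 5.3** *Let $r\ge2$ and $Q\ge r+1$. Let $u_1,\dots,u_Q\in\mathbb R^r$ be such that the determinants $\det(u_{i_1},\dots,u_{i_r})$, $i_1<\dots<i_r$, are all nonzero and of the same sign. Put $g_q=(-1)^qu_q$ and $d_q=\langle g_q,\cdot\rangle$. Then there are $b_q>0$ such that $P=\{y:d_q(y)\le b_q\text{ for all }q\}$ is a polytope and, with $c_q=\min_Pd_q$, every pair $(q,j)$ with $q\ge2$ and $|q-j|=1$ has a witness.*

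Proof.

By Cramer's rule, the linear dependence among any $r+1$ of the $u_i$ has nonzero coefficients of alternating sign. Call a set of indices *alternating* if its consecutive elements have opposite parity. For a set of $r+1$ indices we obtain two rules.

- (a) If the set is alternating, its vectors $g_i$ have a linear dependence with all coefficients positive.
- (b) If only the last two elements violate alternation, the last $g_i$ is a combination of the others with positive coefficients.

For $j\ge r$, let $E_j$ be that one of $\{1,\dots,r-1\}$ and $\{2,\dots,r\}$ whose largest element has parity opposite to $j$. Define the $r$-element sets

$$T_j=E_j\cup\{j\},\qquad I_q=\begin{cases}\{1,\dots,r+1\}\setminus\{q\},&2\le q\le r,\\ (E_{q-1}\setminus\{\min E_{q-1}\})\cup\{q-1,q+1\},&q\ge r+1.\end{cases}$$

The sets $T_j$ and $I_q\cup\{q\}$ are alternating, and no $I_q$ is. We name a vertex of a simple polytope by the set of inequalities that are tight at it. We claim that for $m=r+1,\dots,Q$ the first $m$ inequalities can be chosen to define a simple polytope whose vertices include $I_2,\dots,I_{m-1},T_{m-1},T_m$.

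For $m=r+1$ take $b_1=\dots=b_{r+1}=1$. By (a) this gives a simplex, and every $r$-element subset of $\{1,\dots,r+1\}$ is a vertex.

Let the claim hold for $m<Q$. By (b), applied to $T_{m-1}\cup\{m+1\}$, the function $d_{m+1}$ has its unique maximum at the vertex $T_{m-1}$, and this maximum is positive. Choose $b_{m+1}>0$ slightly below it. Then only this vertex is cut off, and it differs from the other listed vertices. The new vertices arise from $T_{m-1}$ by replacing one index by $m+1$. Replacing $m-1$ gives $T_{m+1}$, and replacing $\min E_{m-1}$ gives $I_m$. This proves the claim.

Now let $q\ge2$. Put $I=I_q$ if $q<Q$, and $I=T_{Q-1}$ if $q=Q$. The set $I$ contains every $j\in\mathcal Q$ with $|q-j|=1$, and $I\cup\{q\}$ is alternating. By (a), $-g_q$ is a positive combination of the $g_i$, $i\in I$. Hence $d_q$ attains $c_q$ at the vertex $v$ named $I$.

Given $j\in I$, choose $w$ with $d_j(w)=1$ and $d_i(w)=-\eta$ for $i\in I\setminus\{j\}$. For small $\eta>0$ we have $d_q(w)<0$. Then $v+tw$ is a witness for small $t>0$. □

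**Lemma 5.4** *If $B$ is not a polytope, then for every $Q\ge n+1$ some location problem with $Q$ objectives has an irreducible Pareto solution.*

Proof.

Let $G=-G$ be the set of gradients of the norm at its points of differentiability. These points are dense [10, Theorem 25.5], so $\|x\|=\sup_{g\in G}\langle g,x\rangle$ for all $x$. Hence $G$ is infinite.

Let $V$ be a linear subspace of least dimension $r$ that contains infinitely many elements of $G$. All elements of $G$ have dual norm one, so $r\ge2$. Every proper subspace of $V$ contains only finitely many of them. We can therefore choose inductively an infinite sequence in $G\cap V$ in which any $r$ vectors are linearly independent. Colour its increasing $r$-tuples by the sign of their determinant. Ramsey's theorem gives a subsequence $u_1,\dots,u_Q$ on which the sign is constant.

Apply Lemma 5.3 in $V$. Each $g_q$ lies in $G$, so $d_q$ is the derivative of the norm at a point of norm one. Condition (4) holds on $V$ by the definition of $c_q$, and on $\mathbb R^n$ by orthogonal projection. In the problem given by Lemma 5.2, the set $\{1\}$ is not in the Pareto family of $0$, and every $q\ge2$ needs its neighbours. So the family consists of $\mathcal Q$ alone. □

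For arbitrary polytopes we use a theorem of Beck [11] and of Szemerédi and Trotter [12].

**Theorem 5.1 (Weak Dirac theorem)** *There is $\kappa>0$ such that among any $p$ points of the real plane, not all collinear, some point lies on at least $\kappa p$ of the lines spanned by the points.*

**Lemma 5.5** *For every $n\geq 2$ there is $\kappa_n>0$ such that $\nu(B)\ge\kappa_nN$ whenever $B$ is a polytope with $N$ facets.*

Proof.

Write $B=\{y:\langle u,y\rangle\le1\text{ for }u\in U\}$ with $|U|=N$. The vectors of $U$ lie on $N/2$ lines through $0$, which span $\mathbb R^n$.

Any $p$ lines through $0$ that span a space of dimension at least three are non-collinear points of a projective space. Project these generically to a plane and apply Theorem 5.1. It follows that projection along one of the lines maps the others onto at least $\kappa p$ distinct lines. Repeating this step, we find independent vectors $v_1,\dots,v_{n-2}\in U$ such that the projection of $U$ to the plane $W$ orthogonal to them spans $p\ge\kappa^{n-2}N/2$ distinct lines. Since $\nu(B)\ge1$, we may assume $p\ge3$ after decreasing $\kappa_n$.

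Represent these lines by vectors $u_1,\dots,u_p\in U$ whose projections lie in one open half-plane and are ordered by angle. Lemma 5.3 with $r=2$ gives functions $d_q=(-1)^q\langle u_q,\cdot\rangle$, a polygon $P\subset W$, and witnesses in $W$.

Add the $2(n-2)$ functions $\pm\langle v_i,\cdot\rangle$, each with $b=\varepsilon$ and $c=-\varepsilon$. All upper bounds together define a polytope $P_\varepsilon\subset\mathbb R^n$, which shrinks to $P$ as $\varepsilon\to0$. For $q\le p$ redefine $c_q=\min_{P_\varepsilon}d_q$. Then (4) holds, and for small $\varepsilon$ the witnesses remain valid. Every function used is the derivative of the norm at a relative interior point of a facet.

In the problem given by Lemma 5.2, every member of the Pareto family of $0$ that contains criterion $2$ contains $1,\dots,p$. Hence $\nu(0)\ge p$. □

For the polyhedral norms that are common in location theory, Lemma 5.1 is exact.

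**Lemma 5.6** *Let $B$ be a polytope whose $N=2m$ facets can be listed as $\pm F_1,\dots,\pm F_m$ with $\dim(F_i\cap F_{i+1})=n-2$ for all $i<m$. Then $\nu(B)=N+1$.*

Proof.

Let $\langle u_i,\cdot\rangle=1$ on $F_i$. Choose $p_i\in\operatorname{ri}F_i$ and $w_i\in\operatorname{ri}(F_i\cap F_{i+1})$. There is $\gamma\in(0,1)$ with $|\langle u_j,p_i\rangle|\le\gamma$ for $j\ne i$, and $|\langle u_j,w_i\rangle|\le\gamma$ for $j\ne i,i+1$. Choose numbers

$$1>t_1>\beta_1>t_2>\beta_2>\dots>t_m>\beta_m>\gamma.$$

We apply Lemma 5.2 to the $N+1$ criteria in the following table.

| $q$ | $x_q$ | $d_q(y)$ | $c_q$ | $b_q$ | $j$ | witness for $(q,j)$ |
|---|---|---|---|---|---|---|
| $0$ | $p_1$ | $\langle u_1,y\rangle$ | $-\beta_1$ | $1$ | $1^-$ | $-t_1p_1$ |
| $i^-$ $(i\le m)$ | $-p_i$ | $-\langle u_i,y\rangle$ | $-\beta_i$ | $\beta_i$ | $i^+$ | $t_ip_i$ |
| $i^+$ $(i<m)$ | $w_i$ | $\max\{\langle u_i,y\rangle,\langle u_{i+1},y\rangle\}$ | $-\beta_{i+1}$ | $\beta_i$ | $(i+1)^-$ | $-t_{i+1}w_i$ |
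| $m^+$ | $p_m$ | $\langle u_m,y\rangle$ | $-\beta_m$ | $\beta_m$ | | |

The upper bounds imply $|\langle u_i,y\rangle|\le\beta_i$ for all $i$, which gives (4).

At each listed witness we have $d_q(y)<c_q$. Every upper bound exceeds $\gamma$, so only values above $\gamma$ have to be checked. Apart from that of $d_j$, these are the following.

- At $-t_1p_1$ there is none.
- At $t_1p_1$ we have $d_0=t_1<1$.
- At $t_ip_i$ with $i\ge2$ we have $d_{(i-1)^+}=t_i<\beta_{i-1}$.
- At $-t_{i+1}w_i$ we have $d_{i^-}=t_{i+1}<\beta_i$.

So (5) holds in each case. In the sequence $0,1^-,1^+,2^-,\dots,m^-,m^+$, every criterion but the last needs the next one. A member of the Pareto family containing criterion $0$ therefore has $N+1$ elements. Lemma 5.1 completes the proof. □

The hypothesis holds for every planar polyhedral norm, by taking $m$ consecutive sides. It holds for the maximum norm, by taking the facets $x_i=1$. The facets of the rectilinear unit ball correspond to sign vectors, and two of them meet in dimension $n-2$ if they differ in one sign. A Gray code on the sign vectors with first entry $+$ gives the required list. We collect the results of this section.

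**Theorem 5.2** *Let $B$ be the unit ball of a norm on $\mathbb R^n$, $n\ge2$, and consider objectives $\varphi_q(\|x-a_q\|)$ with $\varphi_q$ continuous and nondecreasing.*

1. *If $B$ is not a polytope, then $\nu(B)=\infty$. Irreducible Pareto solutions occur for every $Q\ge n+1$.*
2. *If $B$ is a polytope with $N$ facets, then $\kappa_nN\le\nu(B)\le N+1$, where $\kappa_n>0$ depends only on $n$.*
3. *The upper bound is attained by every polygon $B$. For all $n\geq2$, $\nu(B)=2n+1$ for the maximum norm and $\nu(B)=2^n+1$ for the rectilinear norm.*

## 6 An Illustrative Example

The plateaus in Section 5 were placed with care. We now show that rounding produces irreducible solutions by itself, however fine it is. Let $Q\ge5$ be odd, and let $a_1,\dots,a_Q$ be the vertices of a regular polygon inscribed in the unit circle, in cyclic order. Measure Euclidean distances in whole multiples of $\delta$:

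$$f^q(x)=\big\lceil\,|x-a_q|/\delta\,\big\rceil,\qquad x\in\mathbb R^2.$$

These objectives are quasi-convex and lower semi-continuous.

**Theorem 6.1** *For every odd $Q\ge5$ there is $\alpha_Q>0$ such that, for all sufficiently small $\delta$, the irreducible Pareto solutions of this problem include a set of area at least $\alpha_Q$.*

Proof.

For $x^*$ near $0$ put

$$g_q=\frac{x^*-a_q}{|x^*-a_q|},\qquad b_q=f^q(x^*)-\frac{|x^*-a_q|}{\delta},\qquad d_q(y)=\frac{|x^*+\delta y-a_q|-|x^*-a_q|}{\delta}.$$

The point $x^*+\delta y$ lies in $L^q_\le$ if and only if $d_q(y)\le b_q$. It lies in $L^q_<$ if and only if $d_q(y)\le b_q-1$. By convexity $d_q(y)\ge\langle g_q,y\rangle$. Moreover $d_q(y)\to\langle-a_q,y\rangle$ as $(x^*,\delta)\to0$.

The set $P_\beta=\{y:\langle-a_j,y\rangle\le\beta\text{ for all }j\}$ is a regular polygon. On it, $\langle-a_q,\cdot\rangle$ has minimum $-\beta\sec(\pi/Q)$. Since $Q$ is odd, this is attained only at the vertex between the sides with indices $q+(Q\pm1)/2$ modulo $Q$. For $\beta=1/(1+\sec(\pi/Q))$ the minimum equals $\beta-1$. Moving from that vertex as at the end of the proof of Lemma 5.3, we find points $y_q$ with

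$$\langle-a_q,y_q\rangle<\beta-1,\qquad\langle-a_i,y_q\rangle<\beta\quad\text{for }i\ne q+(Q+1)/2 .$$

Decrease $\beta$ so little that these inequalities remain true. The minimum over $P_\beta$ is now strictly greater than $\beta-1$.

All these strict inequalities survive small changes of the normals and right-hand sides, because $P_\beta$ is bounded and has interior points. So there are a disc $D$ around $0$ and an open interval $I\subset(0,1)$ around $\beta$ such that the following holds for small $\delta$. If $x^*\in D$ and all $b_q\in I$, then $x^*$ is Pareto optimal and each $q$ needs $q+(Q+1)/2$. Since $(Q+1)/2$ is coprime to $Q$, such a point is irreducible.

It remains to measure these points. For a nonzero integer vector $m$ let $h(x)=\sum_qm_q|x-a_q|$. This continuous function is real analytic on the connected set $\mathbb R^2\setminus\{a_1,\dots,a_Q\}$. It is not constant, because it is not differentiable at an $a_q$ with $m_q\ne0$. So its gradient vanishes only on a null set, and the image under $h$ of the area measure on $D$ has a density. The Riemann–Lebesgue lemma gives

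$$\int_De^{2\pi i\,h(x)/\delta}\,dx\to0\qquad(\delta\to0).$$

By Weyl's criterion, the vector $(b_1,\dots,b_Q)$ belonging to a uniformly chosen $x^*\in D$ becomes uniformly distributed modulo one. The area of the points with all $b_q\in I$ therefore tends to $|I|^Q\operatorname{area}(D)>0$. □

## 7 Conclusions and Future Research

We have shown that the theorem of Ehrgott and Nickel has no extension to quasi-convex objectives with a bound depending only on the dimension $n\ge2$. Their inclusion (1) holds for all quasi-convex problems only when $n=1$. It already fails for location problems under every non-polyhedral norm, and for rounded Euclidean distances in the plane.

Two restrictions restore a bound. With at most $k\geq1$ objectives that are not strictly quasi-convex, the exact number is $\max\{2n,kn+1\}$. For location problems under a polyhedral norm with $N$ facets, it is of order $N$ in each fixed dimension. We have not treated the case $k=0$, which is the setting of [4].

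Two questions remain. We do not know whether $\nu(B)=N+1$ for every polyhedral norm in dimension $n\ge3$, since Lemma 5.6 requires a path through the pairs of opposite facets. It would also be interesting to decide for which asymmetric gauges the number is finite, since the proof of Lemma 5.4 uses $B=-B$.
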